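# How many measurements fix the signs of a network with unknown monotone couplings?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupling functions of a networked system are often known to be monotone, and little else. We ask how much data is needed before all models that reproduce it agree on the signs of the links. We consider a node with $d$ incoming links, whose velocity is measured without noise at independent, uniformly random states. The true couplings are smooth with slopes bounded away from zero, the network size is polynomial in $d$, and competing models have $O(d)$ bounded monotone couplings. With known coupling functions, order $d$ measurements suffice. For unknown pairwise couplings that are monotone in each argument, we prove that order $d^2(\log d)^{3/2}$ measurements are necessary and sufficient. For couplings known to depend on the source node only, we find a sharp threshold of order $d^{3/2}$. Its constant is explicit in terms of Chernoff's distribution, and equals $3.7497\ldots$ for linear links of equal strength. Below these thresholds, the reversal of a link can be hidden exactly by vanishingly small deformations of the other couplings.

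---

Whether one gene activates or represses another, or whether one species promotes or inhibits another, is often the first thing we want to learn from measurements of a networked system [1]. Many such systems have the form

$$
\dot x_i=\sum_j a_{ij}f_{ij}(x_i,x_j)+u_i(t), \tag{1}
$$

with interaction matrix $A=(a_{ij})$, coupling functions $f_{ij}$ and known inputs $u_i$. Angulo, Moreno, Lippner, Barabási and Liu [2] asked when all models that reproduce the data share a given property of $A$. They described uncertainty about the couplings by deformations and analyzed the linear ones. They found that a single rank condition, persistent excitation (PE), is generically needed whatever the property. They left open how much more is lost under nonlinear deformations.

For the sign pattern there is a natural nonlinear class, the *monotone* couplings. It contains the Lotka–Volterra coupling $x_ix_j$, the epidemic coupling $(1-x_i)x_j$, diffusive couplings and Hill functions. Within this class the sign of a link keeps its meaning, but each coupling has infinitely many parameters. How much data takes the place of PE?

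Monotonicity has been used for reconstruction before. Julius, Belta and Cooper refute regulation hypotheses by checking whether monotone functions can fit the data [3, 4]. Harrington, Stillman and Veliz-Cuba prove that enough data identify the wiring diagram of a monotone system [5]. Identifiability of continuous and analytic vector fields from whole trajectories is studied in [6], and noisy monotone additive regression in [7, 8]. Sharp thresholds for convex constraints are known for Gaussian measurement matrices [9, 10] and for matrices with independent entries [11]. For additive models, Lahiry and Sur [12] prove Gaussian universality of the Lasso and ridge estimators with $N$ samples and $o((N/\log N)^{1/5})$ basis functions per component. Our sharp threshold involves about $N^{1/3}$ per component, and unknown signs make the constraint nonconvex. To our knowledge, the number of measurements needed to refute every wrong sign has not been determined.

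Here we determine it for measurements at random states. For pairwise couplings we find its exact order, which is governed by the up-right matching problem from the analysis of bin packing [13–15]. For couplings that depend only on the source node we also find the constant, and we describe which changes to a small set of links the data cannot detect.

## I. Results

Fix one node, call its state $x_0$, and label the other nodes $1,\dots,n$. We take its input and self-interaction as known up to a constant and subtract them. Its remaining velocity is

$$
F(x)=c+\sum_{j=1}^n g_j(x_0,x_j),\qquad x\in[0,1]^{n+1},
$$

where $g_j$ is the product of a weight and a coupling function. The data are $N$ independent uniform states $X^1,\dots,X^N$ and the exact values $F(X^m)$. They could come, for example, from short experiments with random initial conditions.

Fix a constant $L\ge2$. We make the following assumptions.

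* **True model.** Exactly $d$ of the $g_j$ are nonzero, and $n\le d^L$. We call these the *true links*. Each satisfies $|g_j|\le L/2$ and $|\partial g_j/\partial x_j|\ge1/L$, and has continuous first and second derivatives bounded by $L$.
* **Competing models.** A coupling is *admissible* if it is continuous, bounded by $L$, and monotone in each argument, in either direction. A competing model $\tilde F$ has an arbitrary constant and admissible couplings $\tilde g_j$, at most $Ld$ of which are nonzero.

The sign of a coupling is its direction of monotonicity in $x_j$, or zero if it does not depend on $x_j$. A *fit* is a competing model with $\tilde F(X^m)=F(X^m)$ for every $m$. A true link is *certified* if every fit gives it its true sign. If the in-degree $d$ is known, certifying all true links is the same as reconstructing the node's sign pattern.

"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly over true models.

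If the coupling functions are known and strictly monotone in $x_j$, then $O(d)$ measurements almost surely determine all the weights. Indeed, two models differ in $O(d)$ weights, and a nontrivial linear combination of the couplings and a constant vanishes only on a null set.

### A. Pairwise couplings require $d^2(\log d)^{3/2}$ measurements

**Theorem 1.** *Suppose that the true links also satisfy $|\partial g_j/\partial x_0|\ge1/L$. There are constants $c_1,C_1>0$, depending only on $L$, with the following properties.*

*(a) If $N\ge C_1d^2(\log d)^{3/2}$, then all true links are certified with probability $1-O(n^{-2})$.*

*(b) Let $N\le c_1d^2(\log d)^{3/2}$. Prescribe a true link $k$ and an admissible replacement $\tilde g_k$, such as $0$ or $-g_k$. W.h.p. some fit uses $\tilde g_k$, keeps all other signs, and changes every other coupling by $O(d^{-2/3})$ in the supremum norm.*

To prove (b), we turn the other couplings into fine staircases and bend the edges of the steps around the data. One coupling can then contribute, on average, any prescribed vector of values of size $N^{-1/2}(\log N)^{3/4}$. These contributions add up over the links, and they can imitate the missing link when $d\,N^{-1/2}(\log N)^{3/4}$ is large (SI-1).

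### B. With source-only couplings, the undetectable changes form a ball

Suppose now that the couplings are known not to depend on $x_0$. Thus $g_j=g_j(x_j)$ and $\tilde g_j=\tilde g_j(x_j)$.

Let $W$ be a two-sided Brownian motion, and let $Z$ be the maximizer of $W(t)-t^2$. The law of $Z$ is Chernoff's distribution, and $\mathbb EZ^2=0.26355\ldots$ [16]. Define

$$
\chi=4\,\mathbb EZ^2,\qquad J=\sum_j\int_0^1|g_j'(x)|^{2/3}\,dx,\qquad \rho=\frac{(\chi J)^{3/2}}{N}. \tag{2}
$$

For $h=c+\sum_jh_j(x_j)$ and a set $S$ of nodes, put $\|h\|_S^2=\sum_{j\in S}\operatorname{Var}h_j$, with variances taken under the uniform law. Call $S$ *small* if $|S|\le d/\log^5d$.

**Theorem 2.** *Consider source-only couplings, let $d\log^3d\le N=O(d^{3/2})$, and fix $\delta\in(0,1)$.*

*(a) With probability $1-O(n^{-2})$, every fit satisfies $\|\tilde F-F\|_S\le(1+\delta)\rho$ for every small $S$.*

*(b) Prescribe a small set $S$ and admissible couplings $\tilde g_j$, $j\in S$, with*
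$$\sum_{j\in S}\operatorname{Var}(\tilde g_j-g_j)\le(1-\delta)^2\rho^2 .$$
*W.h.p. they extend to a fit that keeps all signs outside $S$ and changes every coupling outside $S$ by $O(d/N)$ in the supremum norm.*

In [2], uninformative data hide changes along a linear subspace. Here they hide a ball of radius $\rho$. The radius does not depend on the prior bound $L$ or on the size of the network.

### C. The sign pattern has a sharp threshold

Define the strength of a true link as $\sigma_j=(\operatorname{Var}g_j)^{1/2}$, and let $\sigma_{\min}$ be the smallest strength.

**Corollary 3.** *Consider source-only couplings, fix $\delta\in(0,1)$, and put*

$$
N_*=(\chi J)^{3/2}/\sigma_{\min}.
$$

*If $N\ge(1+\delta)N_*$, then w.h.p. all true links are certified. If $N\le(1-\delta)N_*$, then w.h.p. one fit deletes a weakest link and another reverses it, both keeping all other signs.*

*Proof.* Extra measurements only remove fits, so we may take $N\sim(1\pm\delta)N_*$. If a fit gives link $j$ a wrong sign, then $\operatorname{Cov}(g_j,\tilde g_j)\le0$, and hence $\operatorname{Var}(\tilde g_j-g_j)\ge\sigma_j^2$. Theorem 2(a) excludes this above the threshold. Below it, apply Theorem 2(b) to a weakest link, with $\tilde g_j=0$ or with $\tilde g_j=-\varepsilon g_j$ for small $\varepsilon>0$. ∎

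### D. Example

Suppose the true links are $g_j=\pm x_j$, while the observer knows only that they are admissible and source-only. Then $J=d$ and $\sigma_j^2=1/12$, so

$$
N_*=\sqrt{12\chi^3}\;d^{3/2}\approx3.7497\,d^{3/2}.
$$

Now let $d\log^3d\le N=o(d^{3/2})$, and apply the preceding argument to sets of about $12\rho^2$ links, which are small. The largest number of true links that a single fit can reverse is w.h.p.

$$
(1+o(1))\,12\rho^2\approx14.06\,d^3/N^2 .
$$

## II. Discussion

The two limitations identified in [2], uncertain couplings and uninformative data, interact once the deformations are nonlinear. The number of random measurements that fixes the signs grows from $d$ to $d^{3/2}$ to $d^2(\log d)^{3/2}$ as our knowledge of the couplings weakens. The lower bounds hold even if the adjacency pattern is known. Likewise, under the hypotheses of Theorem 1 or Corollary 3, they survive if all the other couplings are known to any fixed uniform accuracy.

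These results concern indistinguishability, the notion used in [2] and in refutation methods [3–5]. The competing fits depend on the data, and guessing correctly can be cheaper than refuting them. For a fixed source-only model, the empirical covariances of $F$ with the $x_j$ have errors $O(\sqrt{d\log n/N})$. They therefore suggest the right signs once $N\gg d\log n$, long before the data rule out the wrong ones. Designed experiments also help, since changing one coordinate at a time certifies every true link with $n+1$ measurements.

We have not treated noise or correlated states along a single trajectory. We also do not know whether the threshold in Theorem 1 has a sharp constant.

## Supplementary Information

Constants $c,C>0$ may change from line to line. They depend only on $L$ and on parameters held fixed as $d\to\infty$. We use symmetrization, contraction and Khintchine's inequality as in [17].

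### SI-1. Proof of Theorem 1

Take $N$ independent uniform points $P_m$ in the unit square, with independent random signs $\epsilon_m$. An *upper set* is a set closed under increasing either coordinate. We use the estimate

$$
\mathcal D(N):=\mathbb E\max_{U\text{ upper set}}\ \sum_{P_m\in U}\epsilon_m\asymp\sqrt N(\log N)^{3/4}. \tag{3}
$$

By Hall's theorem, this is the expected number of unmatched plus points in a maximum up-right matching. The lower bound is due to Shor [13], and the upper bound to Leighton and Shor [14] and to Rhee and Talagrand [15]. Write $\Delta=N^{-1/2}(\log N)^{3/4}$.

**Proof of (a).** For nodes $j,k\ge1$, let $Z_{jk}$ be the supremum, over admissible $g$, of the absolute difference between the sample mean and the true mean of $(x_k-\frac12)g(x_0,x_j)$.

After reflecting the axes, $g+L$ is an integral of indicators of upper sets. Symmetrization, contraction and (3) therefore give $\mathbb EZ_{jk}\le C\Delta$. By the bounded differences inequality, $Z_{jk}\le(C+1)\Delta$ except with probability $\exp(-c(\log N)^{3/2})$. So this bound holds for all $j,k$ with probability $1-O(n^{-2})$.

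Let $\tilde F$ be a fit. The difference $F-\tilde F$ consists of $O(d)$ admissible couplings and a constant. The constant is $O(d)$, because the difference vanishes at $X^1$. Since it vanishes at all samples,

$$
\big|\mathbb E[(x_k-\tfrac12)(F-\tilde F)]\big|\le Cd\Delta ,
$$

where the expectation is over a uniform state $x$. Only $g_k-\tilde g_k$ contributes to the left side. If $k$ is a true link with a wrong sign, the left side is at least $1/(12L)$. This is impossible when $C_1$ is large. ∎

Part (b) rests on the following lemma.

**Lemma 1.** *There is an absolute constant $c_0>0$ such that the following holds for large $N$. Let $x_1<\dots<x_N$ in $[0,1]$ satisfy $|x_m-m/N|\le\sqrt{\log N/N}$. Let $Y_1,\dots,Y_N$ be independent and uniform on $[0,1]$, and let $r\in[-1,1]^N$. Then there is a random continuous function $H$ on $[0,1]^2$, depending on the $Y_m$ and on auxiliary randomness, such that:*

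1. *$x+y+H(x,y)$ is nondecreasing in each argument;*
2. *$|H|\le CN^{-1/3}$;*
3. *$\mathbb EH(x_m,Y_m)=c_0\Delta\,r_m$ for every $m$.*

*Proof.* **Step 1: a random change of the first coordinate.** Draw $N$ independent uniform points on the circle $\mathbb R/\mathbb Z$. Condition on the event that the fraction of points in every arc differs from its length by at most $N^{-1/3}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this event has probability $1-o(1/N)$.

Rotate the first point drawn to $0$, and list the points as $0=t_1<\dots<t_N<1$. The law of the $N$ gaps is invariant under cyclic shifts, so $\mathbb Et_m=(m-1)/N$. Let $t(x)$ interpolate $t(x_m)=t_m$ linearly and be constant outside $[x_1,x_N]$. Then $t$ is nondecreasing and $|t(x)-x|\le CN^{-1/3}$.

**Step 2: staircases.** Let $K=\lceil N^{1/3}\rceil$. Let $\mathcal L$ be the set of $1$-periodic, $1$-Lipschitz functions bounded by $1/K$. For $\varphi\in\mathcal L$ put

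$$
\psi_\varphi(t,z)=\mathbf 1\{z\ge\varphi(t)\}-\mathbf 1\{z\ge0\},
$$

which vanishes for $|z|>1/K$. Given $\varphi_l\in\mathcal L$ with $\varphi_{l+K}=\varphi_l$, write $z=t(x)+y$ and define $H$ by

$$
x+y+H(x,y)=\frac1K\Big(\lfloor Kz\rfloor+\frac12+\sum_{l\in\mathbb Z}\psi_{\varphi_l}\big(t(x),z-l/K\big)\Big).
$$

Property 2 is immediate. Up to a constant, the right side is $1/K$ times a finite sum of indicators of the sets $\{y\ge l/K+\varphi_l(t(x))-t(x)\}$. These are upper sets, which gives property 1. At the end we replace each indicator by a steep ramp just below its boundary. This makes $H$ continuous and preserves properties 1 and 2 and the values at the samples.

Let $\zeta_{ml}\in[-\frac12,\frac12)$ equal $t_m+Y_m-l/K$ modulo $1$. For each $l$, these variables are independent and uniform, and are independent of the $t_m$. We have

$$
\mathbb EH(x_m,Y_m)=\frac{m-1}N-x_m+\frac1K\sum_{l=0}^{K-1}\mathbb E\,\psi_{\varphi_l}(t_m,\zeta_{ml}). \tag{4}
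$$

Let the $\varphi_l$ depend on all the random variables and on further coin tosses. The vectors attainable by the last term of (4) form a convex set $\mathcal K\subset\mathbb R^N$ with support function

$$
\Lambda(w)=\mathbb E\max_{\varphi\in\mathcal L}\sum_mw_m\psi_\varphi(t_m,\zeta_m),\qquad\zeta_m=\zeta_{m0}.
$$

**Step 3: the support function.** The reflection $(\zeta,\varphi)\mapsto(-\zeta,-\varphi)$ shows that $\Lambda(-w)=\Lambda(w)$. Ties do not matter here, because a small vertical shift of $\varphi$ almost surely removes them.

Put $\zeta_m'=\zeta_m+\frac12$ modulo $1$. Exactly one of $\zeta_m,\zeta_m'$ lies in $[-\frac14,\frac14)$. Call it $\zeta_m^*$, and let a sign $\epsilon_m$ record which one it is. Evaluating $\Lambda(w)$ with $\zeta$ and $\Lambda(-w)$ with $\zeta'$ gives

$$
2\Lambda(w)\ge\Lambda^*(w):=\mathbb E\max_{\varphi\in\mathcal L}\sum_m\epsilon_mw_m\psi_\varphi(t_m,\zeta_m^*).
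$$

The function $\Lambda^*$ is convex and positively homogeneous. It is invariant under sign changes and cyclic shifts of the entries of $w$. Averaging the shifts of $(|w_m|)_m$ gives

$$
\Lambda^*(w)\ge\frac1N\sum_m|w_m|\ \Lambda^*(1,\dots,1).
$$

In $\Lambda^*(1,\dots,1)$ we may undo the rotation and drop the conditioning, at a cost $o(1)$. The points $(t_m,\zeta_m^*)$ then form an independent uniform sample of a cylinder.

Consider the $K$ tilted squares with horizontal diagonals $[l/K,(l+1)/K]\times\{0\}$. Each contains a $\mathrm{Binomial}(N,K^{-2})$ number of points. A $1$-Lipschitz function that vanishes at all $l/K$ can be chosen separately in each square. The subsets of points above such graphs are exactly the upper sets for the coordinates $(z+t,z-t)$. The term $\mathbf 1\{z\ge0\}$ contributes mean zero. Hence (3) gives

$$
\Lambda^*(1,\dots,1)\ge cK\sqrt{N/K^2}\,(\log N)^{3/4}=cN\Delta .
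$$

Thus $\Lambda(w)\ge c\Delta\sum_m|w_m|$, so $\mathcal K$ contains the open cube $(-c\Delta,c\Delta)^N$. The offset $(m-1)/N-x_m$ in (4) is $o(\Delta)$, and property 3 follows. ∎

**Proof of (b).** Extra measurements only remove fits, so take $N=\lfloor c_1d^2(\log d)^{3/2}\rfloor$. W.h.p. the ordered values of $X_0^m$, and those of $1-X_0^m$, satisfy the hypothesis of Lemma 1. Set aside link $k$ and one spare link. From the rest form $70$ groups of $q=\lfloor(d-2)/70\rfloor$ links.

The other links must supply the residual $g_k-\tilde g_k$ at the samples. We use one group at a time. Suppose the current residual $r$ has entries bounded by $\lambda\le2L$. Condition on the coordinates $0$ and $k$ and on everything used by earlier groups. The coordinates of the next group are still independent and uniform.

For each link $j$ in that group, reflect its arguments so that $g_j$ increases in both. Add $\alpha H_j$ to $g_j$, where $H_j$ comes from Lemma 1 for the vector $r/\lambda$, and $\alpha=\lambda/(c_0q\Delta)$. If $c_1$ is small, then $\alpha\le\lambda/(4L^2)\le1/(2L)$. The new coupling is then admissible and strictly increasing, and it differs from $g_j$ by $O(d^{-2/3})$.

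At sample $m$ the $q$ added terms are independent, and their sum has mean exactly $r_m$. By Hoeffding's inequality, w.h.p. all entries of the new residual are bounded by

$$
C\lambda N^{-1/3}\sqrt{d\log N}\le\lambda d^{-1/7}.
$$

After $70$ groups the residual is $O(d^{-10})$. W.h.p. the sample values of the spare coordinate are at least $N^{-3}\ge d^{-7}$ apart. The piecewise linear interpolant of the residual in that coordinate thus has slope $o(1)$. Adding it to the spare link gives an exact fit. ∎

### SI-2. Monotone functions against white noise

Put $\gamma=4^{2/3}\,\mathbb EZ^2$, so that $\rho=2(\gamma J)^{3/2}/N$. Integrals of functions of bounded variation against $W$ are taken pathwise.

**Lemma 2.** *Let $s$ range over a compact subset of $(0,\infty)$.*

*(i) Let $0<T\le B$. There are random variables $Q_1,Q_2\ge0$ such that*
$$\int_0^Tv\,dW\le Q_1\|v\|_{L^2}+Q_2$$
*for all $v$ with $|v|\le B$ and $v(t)+st$ nondecreasing. Both $\mathbb EQ_1^2$ and $\mathbb EQ_2$ are at most $\gamma s^{2/3}T+o(B)$, uniformly as $B\to\infty$.*

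*(ii) Fix $s$ and $\kappa>0$. For all large $T$, and then all large $k$, there is a random continuous function $v$ that is linear on each of $k$ equal parts of $[0,T]$ and satisfies $v(0)=v(T)=0$, $v'\ge-s$, and*
$$
\mathbb E\|v\|_{L^2}^2\le(1+\kappa)\gamma s^{2/3}T,\qquad \mathbb E\int_0^Tv\,dW\ge(2-\kappa)\gamma s^{2/3}T .
$$

*Proof.* We use the classical convex minorant of Brownian motion with parabolic drift [18]. Let $Y(t)=W(t)+st^2/2$, and let $\hat Y$ be its greatest convex minorant on $\mathbb R$. Put

$$
p_s(t)=\hat Y'(t+)-st,\qquad D_s=Y-\hat Y\ge0 .
$$

These processes are stationary, jointly in $s$, because taking the minorant commutes with adding affine functions.

Up to a null event, $\hat Y'(0)\le a$ exactly when the minimizer of $Y(t)-at$ is nonnegative. That minimizer is distributed as $a/s+(2/s)^{2/3}Z$. Hence $p_s(0)$ is distributed as $(4s)^{1/3}Z$, and $\mathbb Ep_s(0)^2=\gamma s^{2/3}$. The variable $D_s(0)\le-\min Y$ has all moments. By scaling, $s\,\mathbb ED_s(0)=\gamma's^{2/3}$ for some constant $\gamma'$.

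We have $dW=p_s\,dt+dD_s$. If $\mu=v+st$ is nondecreasing, integration by parts gives

$$
\int_0^Tv\,dW=\int_0^Tvp_s\,dt+s\int_0^TD_s\,dt-\int_0^TD_s\,d\mu+[vD_s]_0^T. \tag{5}
$$

The integral against $d\mu$ is nonnegative. It vanishes for $v=p_s$, because $\hat Y$ is locally affine where $D_s>0$. Thus $\mathbb E\int_0^1p_s\,dW=(\gamma+\gamma')s^{2/3}$.

Now apply (5) with slope $1$ to $v=p_s/s$. Stationarity and the Cauchy–Schwarz inequality give

$$
(\gamma+\gamma')s^{-1/3}\le\gamma s^{-2/3}+\gamma'\qquad\text{for all }s>0 .
$$

This says that $(a-1)(\gamma a-\gamma')\ge0$ for all $a>0$, so $\gamma'=\gamma$. (For related identities see [19].)

(i) We modify $D_s$ to remove the boundary terms. Let $\bar W$ interpolate $W$ linearly on $\lceil T\sqrt B\rceil$ equal parts of $[0,T]$, and put $V=W-\bar W$. The tail bound for Brownian bridges gives $\mathbb E\max V^2=O(B^{-1/2}\log B)$.

Let $\zeta(t)=\min(1,t,T-t)$ and $\tilde D=\zeta D_s+(1-\zeta)V$. Then $\tilde D$ vanishes at both ends, and $dW=q\,dt+d\tilde D$ with

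$$
q=\zeta p_s+(1-\zeta)\bar W'+\zeta'(V-D_s).
$$

Since $-\max|V|\le\tilde D\le D_s+\max|V|$, integration by parts gives the required inequality with

$$
Q_1=\|q\|_{L^2},\qquad Q_2=s\int_0^TD_s\,dt+2(B+sT)\max|V| .
$$

We have $q=p_s$ except within distance $1$ of the ends, a region that meets $O(\sqrt B)$ interpolation intervals. Hence $\mathbb EQ_1^2\le\gamma s^{2/3}T+O(\sqrt B)$. The bound on $\mathbb EQ_2$ follows from $\gamma'=\gamma$.

(ii) Let $\mu$ be $\hat Y'$ clipped to $[0,sT]$, and let $v=\mu-st$. Then $|v|\le|p_s|$ and $\int D_s\,d\mu=0$. Also $v(t)=p_s(t)$ whenever $|p_s(t)|\le s\min(t,T-t)$. So $\mathbb E\|v\|_{L^2}^2\le\gamma s^{2/3}T$, and (5) gives $\mathbb E\int v\,dW=2\gamma s^{2/3}T-o(T)$.

Reset $\mu(0)=0$ and $\mu(T)=sT$, and interpolate $\mu$ linearly on $k$ equal parts. As $k\to\infty$, both expectations converge, by integration by parts and dominated convergence. ∎

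### SI-3. Comparison with Gaussian measurements

From now on we work under the hypotheses of Theorem 2. Then $J\asymp d$ and $\rho\asymp d^{3/2}/N\ge c$. By reflecting coordinates, we assume that all $g_j$ are nondecreasing.

Write $\|\cdot\|$ for the $L^2$ norm under the uniform law, and put

$$h(X)=(h(X^m))_{m\le N},\qquad |r|_p=\Big(\frac1N\sum_m|r_m|^p\Big)^{1/p}.$$

For $v=\sum_jv_j(x_j)$ with centered components, put $\xi(v)=\sum_j\int_0^1v_j\,dW_j$, where the $W_j$ are independent Brownian motions. Let $Gv\in\mathbb R^N$ consist of $N$ independent copies of this process, independent of the data.

**Lemma 3.** *Let $b=c+\sum_jb_j(x_j)$, and let $\mathcal V$ be a nonempty finite set of functions $v=\sum_jv_j(x_j)$. Suppose they involve $O(d)$ coordinates in all, that $\mathbb Eb_j=0$ and $\mathbb E[v_j\mid b_j]=0$, and that*

$$
\|b\|,\ \|v\|,\ \sup|b_j|=O(\rho),\qquad \sup|v_j|=O(\rho\,d^{-1/2}\log^2d),\qquad \log|\mathcal V|=O(N\log^2d).
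$$

*Put $R=\min_{v\in\mathcal V}|b(X)+v(X)|_4^4$. Then, for $t>0$,*

$$
\mathbb ER=\mathbb E\min_{v\in\mathcal V}|b(X)+Gv|_4^4+o(\rho^4),\qquad \mathbb P(R<\mathbb ER-t\rho^4)\le e^{-ct^2N}.
$$

*Proof.* We use Lindeberg's method with a smoothed minimum, as in [11, 20]. Divide all functions by $\rho$, and put $\varepsilon=d^{-1/2}\log^2d$ and $\beta=d^{1/6}$. For an array $(r_{mv})$ define

$$
\Phi=-\beta^{-1}\log\sum_{v\in\mathcal V}\exp\Big(-\beta\sum_mr_{mv}^4\Big).
$$

It differs from $\min_v\sum_mr_{mv}^4$ by at most $\beta^{-1}\log|\mathcal V|=o(N)$.

As a function of one row $(r_v)$, $\Phi$ equals a constant minus $\beta^{-1}\log\sum_v\pi_ve^{-\beta r_v^4}$. Here $\pi$ is a probability vector determined by the other rows. The third derivative, in directions of supremum norm one, is at most $C\beta^2$ times the average of $1+|r_v|^9$ under weights proportional to $\pi_ve^{-\beta r_v^4}$. The extra factor decreases with $|r_v|$, so this average is at most $\sum_v\pi_v(1+|r_v|^9)$.

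In every row below, each entry is a bounded shift plus a sum of independent, centered, uniformly bounded terms with bounded total variance. Its ninth moment is therefore bounded, and it is independent of $\pi$. So, after averaging over everything except the term being replaced, all third derivatives are $O(\beta^2)$.

Write $\mathbf v_j(x)=(v_j(x))_{v\in\mathcal V}$. First replace each $\mathbf v_j(X_j^m)$ by an independent copy, keeping $b_j(X_j^m)$, and expand to second order in $\mathbf v_j$. The first-order terms have mean zero, because $\mathbb E[v_j\mid b_j]=0$. The second-order terms have equal means once the Hessian is evaluated at $b_j=0$, which costs $O(\beta^2\varepsilon^2\,\mathbb E|b_j|)$. The remainders are $O(\beta^2\varepsilon^3)$.

Next replace each copy by the sum of two independent copies divided by $\sqrt2$, and iterate. Two moments match at every replacement, so generation $k$ costs $O(\beta^2\varepsilon^32^{-k/2})$ for each pair $(m,j)$. By the central limit theorem and uniform integrability, the limit is the array $b(X)+Gv$.

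Since $\sum_j\mathbb E|b_j|=O(\sqrt d)$, the total cost is $O\big(N\beta^2(\varepsilon^2\sqrt d+d\varepsilon^3)\big)=o(N)$. This proves the first claim.

For the second, resampling $X^m$ increases $NR$ by at most $(b+v^*)^4$ evaluated at the new point, where $v^*$ is the old minimizer. Conditionally on the data, the expected squared increases therefore sum to at most $CN$. The exponential Efron–Stein inequality [21] turns such an almost sure bound $\nu$ into the bound $e^{-a^2/(4\nu)}$ for a downward deviation $a$. Take $a=tN$. ∎

We also use Gordon's theorem [22] and its convex converse [23], in the following form. Let $\mathcal V$ be a compact subset of a finite-dimensional space of centered additive functions. Let $\eta\in\mathbb R^N$ be an independent standard Gaussian vector, and put

$$
\Theta=\min_{v\in\mathcal V}|b(X)+Gv|_2,\qquad \Theta'=\min_{v\in\mathcal V}\Big(\big|\,b(X)+\|v\|\eta\,\big|_2-\frac{\xi(v)}{\sqrt N}\Big)_+ .
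$$

Then

$$
\mathbb P(\Theta<t)\le2\,\mathbb P(\Theta'\le t),\qquad\text{and for convex }\mathcal V,\quad\mathbb P(\Theta>t)\le2\,\mathbb P(\Theta'\ge t). \tag{6}
$$

For $b$ as in Lemma 3, Chebyshev's inequality gives, uniformly over $\|v\|=O(\rho)$,

$$
\big|\,b(X)+\|v\|\eta\,\big|_2=\sqrt{\|b\|^2+\|v\|^2}+o_{\mathbb P}(\rho). \tag{7}
$$

### SI-4. Proof of Theorem 2(a)

Define $\tau$ and $\theta$ by $1/\tau=\lceil N/(d\log^2d)\rceil$ and $\theta=d/(N\log d)$. Then

$$
\tau\to0,\qquad\sqrt d\,\tau\asymp\rho\log^2d,\qquad\sqrt d\,\theta\asymp\rho/\log d .
$$

Divide $[0,1]$ into $M\asymp n^3N^2$ equal *fine intervals*, where $M$ is a multiple of $1/\tau$. With probability $1-O(n^{-2})$, no two samples share a fine interval in any coordinate. Steps 1 and 2 take place on this event.

**Step 1: reduction to a finite class.** Put

$$\Gamma(h)=\max\Big(\|h\|/2,\ \max_{S\text{ small}}\|h\|_S\Big).$$

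This is a norm, and $\Gamma(h)\le\|h\|$. Suppose a fit violates (a). Choose $t\in(0,1)$ so that $h=t(\tilde F-F)$ has $\Gamma(h)=(1+\delta)\rho$. Then $h(X)=0$, and $h$ involves $O(d)$ coordinates. For each of them, either $h_j+g_j$ is nondecreasing or $h_j$ is nonincreasing. Call this bounded monotone function $\mu_j$.

Make $\mu_j$ constant on each fine interval, using its value at the sample there if there is one, and at the left end otherwise. This preserves monotonicity and $h(X)=0$. It changes $h$ by $O(d/\sqrt M)$ in $L^2$.

Next we round at random, in the manner of Maurey's empirical method. Replace $\mu_j$ by $\theta\lfloor\mu_j/\theta+\omega_j\rfloor$, with $\omega_j$ independent and uniform on $[0,1]$. At any fixed state the errors are independent, centered and bounded by $\theta$. Their sum thus has fourth moment $O(d^2\theta^4)=o(\rho^4)$. For some choice of the $\omega_j$, the new function, still called $h$, therefore satisfies

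$$
|h(X)|_4=o(\rho),\qquad\Gamma(h)=(1+\delta+o(1))\rho .
$$

Each $\mu_j$ now has $O(1/\theta)$ jumps, all on the fine grid. Up to an additive constant, there are $\exp O(N\log^2d)$ such functions $h$.

**Step 2: coarse and fine parts.** In coordinate $j$, cut $[0,1]$ at the multiples of $\tau$ and wherever $\lfloor\mu_j/\tau\rfloor$ changes. This gives $O(1/\tau)$ *cells*. Let $v_j$ be $h_j$ minus its cell averages, and put $v=\sum_jv_j$. Then $|v_j|\le(1+L)\tau$. On each cell, either $v_j+g_j$ is nondecreasing or $v_j$ is nonincreasing.

Round the mean of $h-v$, and the cell values of its centered components, to multiples of $d^{-2}$. Call the result $b$. It differs from $h-v$ by $O(1/d)$ uniformly, so

$$
|b(X)+v(X)|_4=o(\rho). \tag{8}
$$

The coordinates involved, their cells and $b$ form a *coarse description*. The number of coarse descriptions is $\exp O(\tau^{-1}d\log d)=e^{o(N)}$.

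For small $S$ we have $\|v\|_S^2\le C|S|\tau^2=o(\rho^2)$. Also, $b$ and $v$ are orthogonal. By the value of $\Gamma(h)$, either $\|b\|\ge(1+\delta-o(1))\rho$ or $\|b+v\|\ge(2+2\delta-o(1))\rho$. In both cases, for large $d$,

$$
2\rho\|v\|+\delta\rho^2\le\|b\|^2+\|v\|^2\le25\rho^2. \tag{9}
$$

Fix a coarse description. Let $\mathcal V$ be the set of all fine parts that arise with it from the finite class of Step 1 and satisfy (9). This set does not depend on the data. If it is nonempty, it satisfies the hypotheses of Lemma 3. It suffices to show that (8) holds for some $v\in\mathcal V$ with probability at most $e^{-cN}$. All estimates below are uniform over coarse descriptions.

**Step 3: the Gaussian width.** Let $r$ be a fixed positive multiple of $\rho$, and put $\ell=r/\sqrt{\gamma J}\asymp d/N$. Fix $\kappa>0$.

On each cell, rescale both the argument and the value of $v_j$ by $\ell$. Apply Lemma 2(i) twice, with $B=(1+L)\tau/\ell\to\infty$. The first application uses $W_j$ and the slope $s=\kappa+\max_{\rm cell}g_j'$. The second uses $-W_j$, $-v_j$ and $s=\kappa$, and covers nonincreasing $v_j$. Summing over all cells and both applications gives

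$$
\xi(v)\le\Big(\sum Q_1^2\Big)^{1/2}\|v\|+\ell^{3/2}\sum Q_2\qquad(v\in\mathcal V).
$$

There are $O(d/\tau)$ cells, so the errors $o(B)$ add up to $o(d/\ell)$. Both sums therefore have mean at most $(1+O(\kappa^{2/3})+o(1))\gamma J/\ell$. Since $\kappa$ is arbitrary,

$$
\mathbb E\max_{v\in\mathcal V\cup\{0\},\ \|v\|\le r}\xi(v)\le(2+o(1))(\gamma J)^{3/4}r^{1/2}=(1+o(1))\sqrt{2N\rho r}.
$$

This maximum has variance at most $r^2$. Using finer and finer finite grids of values of $r/\rho$, we obtain

$$
\xi(v)/\sqrt N\le\sqrt{2\rho\|v\|}+o_{\mathbb P}(\rho)\qquad\text{uniformly on }\mathcal V. \tag{10}
$$

**Step 4: conclusion.** By (9), every $v\in\mathcal V$ satisfies

$$\sqrt{\|b\|^2+\|v\|^2}-\sqrt{2\rho\|v\|}\ge\delta\rho/10 .$$

Together with (6), (7) and (10), this gives $\Theta\ge\delta\rho/20$ w.h.p. Since $|\cdot|_4\ge|\cdot|_2$, Lemma 3 gives $\mathbb ER\ge c\rho^4$. Its tail bound then shows that $R\ge c\rho^4/2$ except with probability $e^{-c'N}$. A union bound over the $e^{o(N)}$ coarse descriptions rules out (8). ∎

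### SI-5. Proof of Theorem 2(b)

Let $I$ be the set of true links outside $S$, so that $|I|=(1-o(1))d$. We first show that an approximate fit can be made exact. The argument follows the small-ball method [24].

**Lemma 4.** *Let $\varepsilon=\varepsilon_d\to0$. W.h.p. every $r\in\mathbb R^N$ with $|r|_4\le\varepsilon\rho$ equals $e(X)$ for some $e=\sum_{j\in I}e_j(x_j)$ whose components have Lipschitz constant $o(1)$ and supremum norm $o(d/N)$.*

*Proof.* Choose $\omega\to\infty$ with $\omega\le\log d$ and $\omega\varepsilon\to0$. Divide $[0,1]$ into $K=\lceil\omega N/d\rceil$ equal intervals. For $j\in I$, let $B_{jl}$ be the set of samples whose $j$th coordinate lies in interval $l$. Let $\psi_{jl}\in\mathbb R^N$ have entries $\mathbf 1\{m\in B_{jl}\}\sin(2\pi KX_j^m)$. Define

$$
\mathcal R=\Big\{r:\max_m|r_m|\le1,\ \sum_mr_m^2\le K\Big\},\qquad\|w\|_*=\max_{r\in\mathcal R}\langle r,w\rangle,\qquad\Psi(w)=\sum_{j,l}|\langle\psi_{jl},w\rangle| .
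$$

We claim that w.h.p. $\Psi(w)\ge cd\,\|w\|_*$ for all $w$.

Since $d/K\gg\log N$, w.h.p. any two samples share a set $B_{jl}$ for at most $2d/K$ values of $j$. Condition on sets with this property. The $\psi_{jl}$ are then independent. Their entries on $B_{jl}$ are independent, symmetric and bounded, with variance $\frac12$.

Let $\|w\|_*=1$, and choose $r\in\mathcal R$ with $\langle r,w\rangle=1$ and all $r_mw_m\ge0$. For $m\in B_{jl}$ put

$$\alpha_{jm}^2=1+\sum_{m'\in B_{jl}\setminus\{m\}}r_{m'}^2 .$$

Then $\sum_j\alpha_{jm}^2\le3d$ for each $m$. The Khintchine, Cauchy–Schwarz and Jensen inequalities give, in turn,

$$
\mathbb E\Psi(w)\ge c\sum_{j,l}\Big(\sum_{m\in B_{jl}}w_m^2\Big)^{1/2}\ge c\sum_mr_mw_m\sum_j\alpha_{jm}^{-1}\ge c'd .
$$

Put $z=\sum_{j,l}\psi_{jl}$. Symmetrization and contraction give

$$
\mathbb E\sup_{\|w\|_*\le1}|\Psi(w)-\mathbb E\Psi(w)|\le4\,\mathbb E\max\Big(\max_m|z_m|,\ \Big(\frac1K\sum_mz_m^2\Big)^{1/2}\Big).
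$$

The right side is at most $C\sqrt{d\log N}+4\sqrt{Nd/K}=o(d)$. This proves the claim.

By duality, every vector of $cd\,\mathcal R$ is a combination of the $\psi_{jl}$ with coefficients in $[-1,1]$. If $|r|_4\le\varepsilon\rho$, then $r\in O(\varepsilon d^2/N)\,\mathcal R$, because $N^{1/4}\le\sqrt d$ and $N/K\le d$. So $r$ is a combination with coefficients $O(\varepsilon d/N)$. The corresponding piecewise sine functions have Lipschitz constant $O(K\varepsilon d/N)=O(\omega\varepsilon)=o(1)$. ∎

We now construct the approximate fit. Let $b$ be the sum over $j\in S$ of the centered functions $\tilde g_j-g_j$, so that $\|b\|\le(1-\delta)\rho$. Fix a small $\kappa>0$ and put $\ell=\rho/\sqrt{\gamma J}\asymp d/N$. Choose $T$ and $k$ in Lemma 2(ii) that work for all the finitely many slopes in $\kappa\mathbb Z\cap(0,L]$.

For each $j\in I$, tile $[0,1]$ with blocks of length $T\ell$, leaving one shorter piece. Assign to each block the largest $s\in\kappa\mathbb Z$ with $s\le\min_{\rm block}g_j'-\kappa$. Consider the continuous functions $v_j$ that

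* are linear on each of $k$ equal parts of every block,
* vanish at the ends of the blocks and on the leftover piece, and
* satisfy $v_j'\ge-s$ on each block.

They obey $|v_j|\le LT\ell=O(d/N)$ and $g_j'+v_j'\ge\kappa$. Let $\mathcal V$ be the set of sums $\sum_{j\in I}(v_j-\mathbb Ev_j)$ of norm at most $2\rho$. It is compact and convex, contains $0$, and has dimension $O(N)$.

Use the rescaled random function of Lemma 2(ii) on every block, extending each piece of $W_j$ independently to a two-sided Brownian motion. The blocks are independent. By the law of large numbers, w.h.p. the resulting $v$ satisfies

$$
\|v\|^2\le(1+O(\kappa))\,\gamma J\ell^2=(1+O(\kappa))\rho^2,
$$

$$
\xi(v)\ge(2-O(\kappa))\,\gamma J\ell^{1/2}=(1-O(\kappa))\sqrt{2N}\,\rho .
$$

Centering does not affect these bounds: it lowers the norm, and it changes $\xi(v)$ by $O_{\mathbb P}(d\ell)=o_{\mathbb P}(d\ell^{1/2})$. The constants in $O(\kappa)$ depend only on $L$.

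Since $\sqrt{(1-\delta)^2+1}<\sqrt2$, equation (7) shows that $\Theta'=0$ w.h.p. when $\kappa$ is small. By the convex case of (6), $\Theta=0$ w.h.p.

Take a $\rho/N$-net $\mathcal V'\subset\mathcal V$ that contains $0$ and has $\log|\mathcal V'|=O(N\log N)$. On the span of $\mathcal V$, the operator norm of $G$ into Euclidean space is $O_{\mathbb P}(\sqrt N)$. Hence

$$\min_{v\in\mathcal V'}|b(X)+Gv|_4^4=o_{\mathbb P}(\rho^4).$$

This minimum is at most $|b(X)|_4^4$, whose second moment is $O(\rho^8)$. So its mean is also $o(\rho^4)$.

Lemma 3 applies, because $b$ and $\mathcal V'$ involve disjoint coordinates. With Markov's inequality, it gives w.h.p. a function $v\in\mathcal V'$ with $|b(X)+v(X)|_4=o(\rho)$. Lemma 4 then gives $e$ with $(b+v+e)(X)=0$.

Put $\tilde F=F+b+v+e$, and absorb the centering constants into its constant term. This model reproduces the data exactly and has the prescribed couplings on $S$. For $j\in I$, its coupling $g_j+v_j+e_j$ has slope at least $\kappa-o(1)>0$ and lies within $O(d/N)$ of $g_j$. All its other couplings vanish. It has at most $d+|S|\le Ld$ nonzero couplings, so it is the required fit. ∎
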